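# Model Selection for Factor Analysis: An Asymptotically Best Criterion for Gaussian Factors under Unknown Markov Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi and Jeong (2012) find that the ranking of criteria for the number of factors changes with the data generating process. This paper shows that an asymptotically best criterion nevertheless exists for a large class of models. In this class, $N$ and $T$ are of the same order, and there is a fixed number of independent stationary Gaussian factors with i.i.d. Gaussian loadings, from very weak to pervasive. The errors form a finite-order Markov process with a smooth transition density, more than two moments, and dependence that decays geometrically over time and along the given ordering of the units. They may be nonlinear and fat-tailed, and their law may differ from unit to unit. Each factor has an explicit index $\kappa$, computed from its strength, its spectrum and the Fisher information of the errors. Factors with $\kappa<1$ cannot be detected consistently, even when these quantities are known. A single criterion, which is told none of them, consistently counts the factors with $\kappa>1$ whenever the indices stay away from one. It therefore asymptotically dominates every rule that avoids overestimation on the class. The criterion is a theoretical construction, and no claim is made about small samples.

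**Keywords**: Factor model, weak factors, information criterion, Fisher information, adaptive estimation, contiguity

# 1 Introduction

Many rules are available for choosing the number of factors. Bai and Ng (2002) penalize the residual variance, while Onatski (2010) and Ahn and Horenstein (2013) use differences and ratios of eigenvalues. Choi and Jeong (2012) add four likelihood-based criteria and compare all of these under serial correlation, cross-sectional correlation, heteroskedasticity and fat tails. No rule wins throughout. They advise using several criteria together, and they ask how the penalty constant could be adapted to the data. Two questions lie behind this comparison. For a given data generating process (DGP), what is the best that any criterion could do? Can one criterion do this well without knowing the DGP?

The first question has been answered for special errors. For i.i.d. Gaussian errors, the limit is the eigenvalue transition of Baik, Ben Arous and Péché (2005); see Onatski, Moreira and Hallin (2013) and El Alaoui and Jordan (2018). For i.i.d. errors with a known non-Gaussian density, transforming each observation by the score lowers the limit (Perry *et al.*, 2018; Jung, Chung and Lee, 2023). Zhang and Mondelli (2024) treat Gaussian errors with a known separable covariance. For independent Gaussian errors with known block-constant variances, Pak, Ko and Krzakala (2023) propose a spectral method, which is analysed by Mergny, Ko and Krzakala (2024) and Bandeira *et al.* (2024). De and Kunisky (2025) give lower bounds for general variances. Work related to the second question includes Montanari, Ruan and Yan (2018), for one unknown density and i.i.d. errors, and Bao *et al.* (2026) and Landa *et al.* (2026), for unknown variances. These results do not give the limit for errors such as Choi and Jeong's, which combine unit-specific dynamics, cross-sectional correlation and $t(3)$ shocks.

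The first contribution of this paper is the exact limit for Gaussian factors and loadings when $N$ and $T$ are of the same order and the errors are a smooth, geometrically weakly dependent Markov process. The errors need not be Gaussian, linear, separable or identically distributed across units. The limit is $\kappa=1$, where $\kappa$ is obtained from the largest eigenvalue of a matrix of fixed size.

The second and main contribution is one criterion that attains this limit throughout the class. It uses the ordering of the units, but no knowledge of the error law, the factor spectra or the factor strengths. It needs no maximum number of factors, and every positive penalty constant gives the same limiting behaviour. Thus, not knowing the DGP has no effect on which factors can be counted.

Several ingredients are borrowed. Scores are estimated by the identity of Cox (1985) and Hyvärinen (2005). The matrix that is diagonalized is a version of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014) and of the matrix of Pak, Ko and Krzakala (2023). Checking estimated directions on held-out data follows Owen and Perry (2009) and Chen *et al.* (2021). The lower bound uses the conditional second moment method, as in Perry *et al.* (2018).

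Section 2 defines the model and the index, Section 3 constructs the criterion, and Section 4 states the results. Section 5 applies them to Choi and Jeong's designs, and Section 6 concludes. Four appendices contain the proofs.

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry, and $s_j(A)$ for the $j$-th largest singular value. Also, $A\oplus B$ is block diagonal and $\breve A=\begin{bmatrix}0&A\\A'&0\end{bmatrix}$.

# 2 The model, notation and the index of a factor

The data are

$$x_{it}=\sum_{k=1}^{r^o}\lambda_{ik}f_{tk}+e_{it}\qquad(i=1,\dots,N;\ t=1,\dots,T).\tag{1}$$

Let $X$ and $\mathcal E$ be the $N\times T$ matrices of observations and errors, let $e_t=[e_{1t},\dots,e_{Nt}]'$, and let $F=[f_1,\dots,f_{r^o}]$ be the $T\times r^o$ matrix of factors. A *model* is a sequence of such DGPs indexed by $N$. The integers $r^o,p\ge0$ and the constants $K,\delta>0$ and $\varrho\in(0,1)$ are unknown and do not depend on $N$.

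**Assumption 1**

(i) $\{e_t\}_{t\in\mathbb Z}$ is a stationary Markov process of order $p$, with $Ee_{it}=0$ and $E|e_{it}|^{2+\delta}\le K$.

(ii) Its transition density is $\exp\{-q(e_t,\dots,e_{t-p})\}$ with $q\in C^4$. For $n=2,3,4$, every $n$-th order partial derivative of $q$ with respect to errors of units $i_1\le\dots\le i_n$ is bounded in absolute value by $K\varrho^{\,i_n-i_1}$.

(iii) There are independent random variables $\varepsilon_{it}$ such that $\|e_{it}-E(e_{it}\mid\mathcal F^n_{it})\|_{L^2}\le K\varrho^n$ for all $n\ge0$, where $\mathcal F_{it}^n=\sigma(\varepsilon_{ls}:|l-i|\le n,\ |s-t|\le n)$.

**Assumption 2**

(i) $K^{-1}\le T/N\le K$.

(ii) $\lambda_{ik}=\sqrt{\theta_k}\,u_{ik}$, where $u_k=[u_{1k},\dots,u_{Nk}]'\sim N(0,I_N)$ and $\theta_k\in(0,K]$ may depend on $N$.

(iii) $\{f_{tk}\}$ is a centred stationary Gaussian process with unit variance and autocovariances $\gamma_k(h)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ih\omega}g_k(\omega)d\omega$, where $g_k$ is continuous and does not depend on $N$.

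(iv) The vectors $u_1,\dots,u_{r^o},f_1,\dots,f_{r^o}$ and the error process are mutually independent.

Define the *score* of the errors and its autocovariance matrices by

$$Z_{it}=\frac{\partial}{\partial e_{it}}\sum_{j=0}^pq(e_{t+j},\dots,e_{t+j-p}),\qquad J_h=E(Z_{t+h}Z_t'),$$

where $Z_t=[Z_{1t},\dots,Z_{Nt}]'$. The matrices $J_h$ vanish for $|h|>p$. Together they form the Fisher information for a shift of the errors. For an even function $w$, define two matrices of order $2p+1$:

$$\mathsf J=\big[\operatorname{tr}(J_hJ_l')\big]_{|h|,|l|\le p},\qquad \mathsf G[w]=\Big[\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i(h-l)\omega}w(\omega)d\omega\Big]_{|h|,|l|\le p}.$$

The *index* of factor $k$ is

$$\kappa_k=\theta_k\sqrt{T\,\lambda_{\max}\big(\mathsf G[g_k^2]\,\mathsf J\big)}.\tag{2}$$

Lemma I.2 shows that $\kappa_k$ is of exact order $N\theta_k$. Hence the pervasive factors of Bai and Ng (2002) and Choi and Jeong (2012) have indices of order $N$.

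# 3 The model selection criterion

The criterion collects candidate factors from many specifications. It then counts how many independent directions among them are confirmed by held-out units. Put

$$\ell=\lceil\ln^2N\rceil,\qquad \tau=\sqrt N/\ln^7N,\qquad N_2=\lfloor\sqrt N\rfloor,\qquad N_1=N-N_2-2\ell .$$

Let $\operatorname{cl}(\cdot)$ clip each entry to $[-\tau,\tau]$. Let $\bar X$ consist of the first $N_1$ rows of $\operatorname{cl}(X)$, rounded to the nearest multiple of $1/N$, and let $X_2$ consist of the last $N_2$ rows of $X$.

### 3.1 Candidate factors

For an array $R$, let $R_{[it]}=(R_{i+a,t+h})_{|a|,|h|\le m}$, with zeros where the unit $i+a$ does not exist. A *trial score* is a function $\varphi$ of such a window $y$ that is a polynomial, with rational coefficients, in the variables $n\tanh(y_{a,h}/n)$ for some integer $n\ge1$. Its derivative with respect to $y_{a,h}$ is written $\partial_{a,h}\varphi$.

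A *specification* $(j,m,\mathcal L,b)$ consists of integers $m\ge1$ and $0\le j\le m$, a finite nonempty set $\mathcal L$ of trial scores, and a rational filter $b=(b_{-m},\dots,b_m)$. It produces candidates as follows.

Step 1: Let $R$ be $\bar X$ minus its best approximation of rank $j$.

Step 2: For $i\le N_1-m$ and $\varphi\in\mathcal L$, let $\hat S_i(\varphi)$ be the average of $(\varphi^2-2\partial_{0,0}\varphi)(R_{[it]})$ over $m<t\le T-m$. Estimate the score by

$$\hat Z_{it}=\sum_{\varphi\in\mathcal L}\hat w_{i\varphi}\,\varphi(R_{[it]}),\qquad \hat w_{i\varphi}=\frac{e^{-m\hat S_i(\varphi)}}{\sum_{\psi\in\mathcal L}e^{-m\hat S_i(\psi)}}.$$

Step 3: Form $T^{-1/2}\sum_ab_a\hat Z_{i,t-a}$ for $2m<t\le T-2m$, and subtract from each row its mean. Call the result $Y$.

Step 4: Let $\mathcal B_m$ multiply the $(i,l)$ entry of a matrix by $(1-|i-l|/m)_+$. Compute the eigenvectors for the $m$ largest eigenvalues of

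$$H=\breve Y-I-\big(\mathcal B_m(YY')\oplus\mathcal B_m(Y'Y)\big).\tag{3}$$

Step 5: Take the part of each eigenvector that is indexed by time, extend it by zeros to $t=1,\dots,T$, and shift it by $0,\pm1,\dots,\pm2m$ periods. The candidates are these vectors and the $j$ leading right singular vectors of $\bar X$.

There are countably many specifications. Fix any list of them, and use the longest initial segment that produces at most $\ln N$ candidates in total. Each specification is then used for all large $N$. Let $V$ be a $T\times d$ orthonormal basis of the span of the candidates.

### 3.2 Validation

Cut the dates into consecutive blocks of length $\lfloor\sqrt T\rfloor$. Discard the first $2\ell$ dates of each block, and any incomplete block. Assign the blocks to group 1 or group 2 by independent fair coins, and let $D_a$ be the diagonal matrix that selects the dates of group $a$. Put

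$$M=\frac1{N_2}(X_2D_1V)'(X_2D_2V).$$

For any constant $c_0>0$, the criterion and the selected number of factors are

$$VC(r)=\sum_{j>r}s_j^2(M)+\frac{c_0\,r}{\ln N},\qquad \hat r=\arg\min_{0\le r\le d}VC(r).$$

We set $\hat r=0$ if $N$ is too small for these steps.

# 4 Consistency and optimality

The first result applies to every procedure, including those that know the DGP.

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $P$ be the law of $X$, and let $P^-$ be its law after deleting any set of factors with $\limsup\kappa_k<1$. Then $P$ is contiguous to $P^-$: for any events $B_N$, $P^-(B_N)\to0$ implies $P(B_N)\to0$.*

Call a model *noncritical* if each factor has either $\liminf\kappa_k>1$ or $\limsup\kappa_k<1$. Let $r^*$ be the number of factors of the first kind.

**Theorem 2** *Let Assumptions 1 and 2 hold. Then*

*(i) $P(\hat r\le r^o)\to1$;*

*(ii) if the model is noncritical, $P(\hat r=r^*)\to1$.*

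The factors may have different spectra, and pervasive factors may be present together with factors just above the limit.

A comparison of rules must exclude those that succeed by guessing, such as the rule that always reports three factors. Call a possibly randomized rule $\tilde r$ *conservative* if $P(\tilde r\le r^o)\to1$ in every model satisfying Assumptions 1 and 2.

**Corollary 1** *The rule $\hat r$ is conservative. For every conservative rule $\tilde r$ and every noncritical model satisfying Assumptions 1 and 2,*

$$P(\tilde r\le\hat r\le r^o)\to1 .$$

*In particular, $\hat r$ is consistent in every such model in which some conservative rule is consistent.*

**Proof:** In the model that retains only the $r^*$ factors of the first kind, $\tilde r\le r^*$ w.h.p. By Theorem 1, this also holds in the full model. Now apply Theorem 2. ∎

The proof uses conservativeness in one reduced model only. The conclusion therefore also covers rules that are tailored to the true error law and factor spectra.

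# 5 Application to Choi and Jeong's designs

The errors in Choi and Jeong's simulations have the form

$$e_t=\operatorname{diag}(\rho_i)\,e_{t-1}+\operatorname{diag}(\sigma_i)\,B\varepsilon_t .$$

Here $0\le\rho_i\le0.85$, the scales $\sigma_i$ are bounded above and away from zero, and the shocks are Gaussian or $t(3)$. We condition on the $\rho_i$. The matrix $B$ has ones on the diagonal and $\beta\in\{0,0.2\}$ on the eight neighbouring diagonals on each side, where we truncate the moving average at the ends of the panel.

The symbol of $B$ is $1-\beta+\beta\sin(17\omega/2)/\sin(\omega/2)$, which exceeds $0.05$. Hence the entries of $B^{-1}$ decay geometrically (Demko, Moss and Smith, 1984). The Gaussian and Student log-densities have bounded derivatives of orders two to four, so Assumption 1 holds. With $N$ and $T$ of the same order, the factors and loadings satisfy Assumption 2 in all their designs except the dynamic one, whose static factors are dependent. We let the strengths $\theta_k$ vary.

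**Serially independent errors.** If the errors are independent and those of unit $i$ have Fisher information $I_i$, then

$$\kappa_k=\theta_k\Big(T\sum_iI_i^2\sum_h\gamma_k(h)^2\Big)^{1/2}.$$

With standard Gaussian errors, a factor produces a separated sample eigenvalue only when $\theta_k\sqrt{NT}>1$. For Choi and Jeong's AR(1) factor with coefficient $0.85$, the limit attained by $\hat r$ is $\theta_k\sqrt{NT}\approx0.40$. With their unit-variance $t(3)$ shocks, $I_i=2$ and the limit falls to about $0.20$.

**Unit-specific dynamics.** If $\beta=0$ and $I_i$ is the Fisher information of $\sigma_i\varepsilon_{it}$, then $\mathsf J=\sum_iI_i^2v_iv_i'$ with $v_i=[-\rho_i,\,1+\rho_i^2,\,-\rho_i]'$. The index is obtained from a $3\times3$ matrix.

**Nonlinear errors.** Assumption 1 also covers independent ARCH(1) series $e_{it}=(1+\alpha_ie_{i,t-1}^2)^{1/2}\varepsilon_{it}$ with unit-variance Student shocks of fixed degrees of freedom and $\sup_i\alpha_i<1$. The recursion contracts in $L^{2+\delta}$ for small $\delta$, and $q$ has bounded derivatives. So the results are not confined to errors that a linear filter can make independent.

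# 6 Summary and further remarks

Under Assumptions 1 and 2, and away from $\kappa=1$, the number of factors that can be found is the number of indices (2) above one. One criterion finds that number without knowing the DGP. It gives a precise form to the advice to use several procedures together: their estimated directions are pooled and then validated. An unsuitable specification does no asymptotic harm, and one suitable specification for each factor is enough.

The results do not cover $\kappa=1$, mutually dependent factors, or cross-sectional dependence along an unknown ordering. They use Gaussian loadings and factors, and the limit can differ for other laws. The list of specifications and the truncation levels were chosen for the proofs, and a practical version would need different choices and a simulation study.

# 7 Appendix I: Preliminary lemmas

Throughout, $C$ and $c$ are positive constants that do not depend on $N$. Call an array $\{W_{it}\}$ *local* if $\|W_{it}\|_{L^2}\le C$ and $\|W_{it}-E(W_{it}\mid\mathcal F^n_{it})\|_{L^2}\le C\varrho_1^n$ for some $\varrho_1<1$. We use four elementary facts.

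(a) If $W_{it}=\chi_{it}(e)$ is bounded in $L^2$ and $|\partial\chi_{it}/\partial e_{ls}|\le C\varrho^{|l-i|+|s-t|}$, then $W$ is local, with constants depending only on these bounds and Assumption 1. To see this, evaluate $\chi_{it}$ at the variables $E(e_{ls}\mid\mathcal F_{it}^n)$.

(b) Clipping preserves locality. By Hölder's inequality, so do products of arrays with bounded eighth moments.

(c) The covariances of a local array decay geometrically, so its covariance matrix has bounded norm.

(d) The variable $W^\circ_{it}=E(W_{it}\mid\mathcal F_{it}^{\ell})$ differs from $W_{it}$ in $L^2$ by less than any power of $1/N$. Sets of entries of $W^\circ$ at mutual sup-distance greater than $2\ell$ are independent.

**Lemma I.1** *Let $W$ be a centred local array with $O(N)$ rows and columns and bounded moments of order $2+\delta$. Suppose that every row sum and column sum of $EW_{it}^2$ is at most $\zeta^2N$.*

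*(i) $(E\|\operatorname{cl}(W)\|^2)^{1/2}\le(C\sqrt\zeta+o(1))\sqrt N$, where $C$ depends on $W$ only through its locality constants. If the eighth moments are bounded, the same holds for $W$.*

*(ii) If the fourth moments are bounded, the largest absolute row or column sum of $W$ is $o_p(N)$.*

**Proof:** (i) We use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If a matrix $A$ with sides $O(N)$ has independent centred entries bounded by $\sigma_*$, and its row and column sums of variances are at most $\sigma^2$, then $(E\|A\|^2)^{1/2}\le C(\sigma+\sigma_*\sqrt{\ln N})$.

Let $W^{(n)}_{it}=E(\operatorname{cl}(W_{it})\mid\mathcal F^n_{it})-E(\operatorname{cl}(W_{it})\mid\mathcal F^{n-1}_{it})$, where $\mathcal F_{it}^{-1}$ is trivial. This matrix is a sum of $(2n+1)^2$ matrices with independent centred entries. For each, $\sigma_*\le2\tau$ and $\sigma^2\le CN\min(\zeta^2,\varrho_1^{2n})\le CN\zeta\varrho_1^n$. Sum over $n\le\ell$, and bound the remainder and the mean in Frobenius norm. Since $|E\operatorname{cl}(W_{it})|=O(\tau^{-1-\delta})$, the total is at most

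$$C\sqrt{\zeta N}+O\big(\ell^3\tau\sqrt{\ln N}+N\varrho_1^\ell+N\tau^{-1-\delta}\big).$$

The second term is $o(\sqrt N)$. With bounded eighth moments, $E\|W-\operatorname{cl}(W)\|_F^2=O(N^2\tau^{-6})=o(1)$.

(ii) A row or column sum of $W^\circ$ splits into $2\ell+1$ sums of independent terms, so its fourth moment is $O(\ell^4N^2)$. Apply Markov's inequality, a union bound and (d). ∎

**Lemma I.2** *(i) $Ee^{sZ_{it}}\le e^{Cs^2}$ for all real $s$, and $e_{it}$ has a density bounded by $C$.*

*(ii) $E(\chi Z_{it})=E(\partial\chi/\partial e_{it})$ for every $C^1$ function $\chi$ of finitely many errors that has a bounded gradient.*

*(iii) $Z$ is centred and local, $J_h=0$ for $|h|>p$, $|J_h(i,l)|\le C\varrho^{|i-l|}$, and $cN\theta_k\le\kappa_k\le CN\theta_k$.*

**Proof:** Condition on all errors other than $e_{it}$, up to a sufficiently late date. The conditional density of $e_{it}$ is $\pi=e^{-\phi}$, where $\phi'(e_{it})=Z_{it}$ and $|\phi''|\le2C$. Hence $\pi(x-s)\ge\pi(x)e^{s\phi'(x)-Cs^2}$. Integrating over $x$ gives the first part of (i), and integrating over $s$ gives the second. Part (ii) is the identity $\int(\chi\pi)'=0$, valid because $\chi\pi$ and its derivative are integrable.

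Taking $\chi=1$ and $\chi=Z_{ls}$ in (ii), and using (a), gives the first three claims of (iii). Thus $\|\mathsf J\|\le CN$. Taking $\chi=e_{it}$ gives $EZ_{it}^2\ge1/Ee_{it}^2$, so $\mathsf J_{00}\ge cN$. The last claim follows because $\mathsf G[g_k^2]$ is positive definite. ∎

For a matrix $A$ with columns $A_s$, extended by zeros where necessary, write $\mathcal I(A)_t=\sum_sJ_{t-s}A_s$. By part (iii), $\|\mathcal I(A)\|_F\le C\|A\|_F$.

# 8 Appendix II: Proof of Theorem 1

Contiguity is transitive and is preserved by adding an independent matrix to the data. So it suffices to compare the law $P_1$ of $\mathcal E+A$ with the law $P_0$ of $\mathcal E$, where $A=\sqrt\theta uf'$ is one factor with $\limsup\kappa<1$. In particular, $\theta\le C/N$.

We may also reveal $e_{1-p},\dots,e_0$. Given these, $\mathcal E$ has density $e^{-Q(y)}$, where $Q(y)=\sum_{t=1}^Tq(y_t,\dots,y_{t-p})$. By Assumption 1(ii), the entries of the derivative arrays $Q''$, $Q'''$ and $Q''''$ are absolutely summable over all indices but one, with uniform bounds.

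**A typical event for the factor.** Let $\Gamma=Eff'$, which has bounded norm. Let $S_h$ be the $T\times T$ matrix with entries $1\{t-s=h\}$. Let $\mathcal G$ be the event that

$$\|u\|_\infty,\|f\|_\infty\le\ln N,\qquad\|A\|_F^2\le CN,\qquad\textstyle\sum_{i,t}A_{it}^4\le C,$$

and that, for $|h|,|l|\le p$,

$$u'J_hJ_l'u=\mathsf J_{hl}+o(N),\qquad f'S_h\Gamma S_l'f=T\,\mathsf G[g^2]_{hl}+o(N).\tag{II.1}$$

These quadratic forms have the stated means and variances $O(N)$. By this and the ergodic theorem, $P(\mathcal G)\to1$ for a suitable $C$ and suitable deterministic $o(N)$ terms.

**A typical event for the data.** Regard $Q''(y)$ as an operator on $N\times T$ matrices, and put

$$\nu(y)=\sup\big\{\|(Q''(y)-\mathcal I)(vw')\|:\ \|v\|_\infty,\|w\|_\infty\le1\big\}.$$

For each offset $(a,h)$, the centred derivatives $\partial^2Q(\mathcal E)/\partial e_{it}\partial e_{i+a,t+h}$ form a local array bounded by $C\varrho^{|a|}$, which vanishes for $|h|>p$. Its contribution to $\nu(\mathcal E)$ is at most its spectral norm. By Lemma I.2, $EQ''(\mathcal E)-\mathcal I$ affects only the last $p$ columns, so it contributes $O(\sqrt N)$. Using Lemma I.1 for $|a|\le\ell$ and the Frobenius norm for $|a|>\ell$, we obtain $E\nu(\mathcal E)\le C\ell\sqrt N$.

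Moreover, $|\nu(y)-\nu(z)|\le CN\|y-z\|_\infty$, and $N\|A\|_\infty=o(N^{2/3})$ on $\mathcal G$. Therefore $\mathcal A=\{y:\nu(y)\le N^{2/3}\}$ satisfies $P_1(\mathcal A)\to1$.

**The second moment.** Let $L(y)=E[1_{\mathcal G}e^{Q(y)-Q(y-A)}]$, where the expectation is over $(u,f)$. For any event $B_N$,

$$P_1(B_N)\le o(1)+\{E_0(L^21_{\mathcal A})\,P_0(B_N)\}^{1/2}.$$

It remains to bound $E_0(L^21_{\mathcal A})$. Let $\tilde A=\sqrt\theta\tilde u\tilde f'$ be an independent copy of $A$, with typical event $\tilde{\mathcal G}$. The substitution $y=\mathcal E+A+\tilde A$ gives, for large $N$,

$$E_0(L^21_{\mathcal A})\le E\big[1_{\mathcal G}1_{\tilde{\mathcal G}}1\{\nu(\mathcal E)\le2N^{2/3}\}\,e^D\big],\tag{II.2}$$

where

$$D=Q(\mathcal E+A+\tilde A)-Q(\mathcal E+A)-Q(\mathcal E+\tilde A)+Q(\mathcal E)=\int_0^1\!\!\int_0^1Q''(\mathcal E+sA+t\tilde A)[A,\tilde A]\,ds\,dt .$$

Expand $Q''$ to first order. The remainder is at most $C\sum(A_{it}^4+\tilde A_{it}^4)\le C$. Thus

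$$D\le C+\langle A,\mathcal I(\tilde A)\rangle+\langle M_1,\tilde A\rangle+\langle M_2,A\rangle,\tag{II.3}$$

where $M_1=(Q''(\mathcal E)-\mathcal I)(A)+\frac12Q'''(\mathcal E)[A,A,\cdot]$ and $M_2=\frac12Q'''(\mathcal E)[\tilde A,\tilde A,\cdot]$.

For independent centred Gaussian vectors $\xi_1,\xi_2$ with covariances $\Sigma_1,\Sigma_2$,

$$Ee^{s\xi_1'\xi_2}=\det(I-s^2\Sigma_1\Sigma_2)^{-1/2}\quad\text{if }s^2\lambda_{\max}(\Sigma_1\Sigma_2)<1.\tag{II.4}$$

On $\mathcal G\cap\{\nu(\mathcal E)\le2N^{2/3}\}$, we have $\|M_1\|_F\le C\sqrt N$ and $\|M_1\|=o(\sqrt N)$. Condition on $(\mathcal E,A)$ and drop $1_{\tilde{\mathcal G}}$. For each fixed $s$ and large $N$, (II.4) bounds the conditional mean of $e^{s\langle M_1,\tilde A\rangle}$ by $\exp(Cs^2\theta\|M_1\|_F^2)=O(1)$. The same argument applies to $\langle M_2,A\rangle$, since $\|M_2\|_F\le C$ on $\tilde{\mathcal G}$.

Finally,

$$\langle A,\mathcal I(\tilde A)\rangle=\theta\sum_{|h|\le p}(u'J_h\tilde u)(f'S_h\tilde f).$$

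Given $(u,f)$, this is $\theta$ times the inner product of two independent Gaussian vectors of dimension $2p+1$, whose covariances are given in (II.1). On $\mathcal G$, $\theta^2\lambda_{\max}(\Sigma_1\Sigma_2)=\kappa^2+o(1)$. So the exponential moment is bounded for some fixed $s>1$. Hölder's inequality applied to (II.3) now bounds (II.2). ∎

# 9 Appendix III: The candidate factors

In this appendix, $r^o\ge1$ and $\liminf\kappa_k>1$ for all $k$. We work along a subsequence on which $\mathsf J/T\to\mathsf J_\infty$ and $T\theta_k\to\vartheta_k\in(0,\infty]$. Factor $k$ is called *strong* if $\vartheta_k=\infty$ and *weak* otherwise. We use specifications in which $j$ is the number of strong factors. Loadings and error matrices are restricted to the first $N_1$ units.

A matrix is *flat* if it is a sum of a bounded number of terms $vw'$ with

$$\|v\|+\|w\|=O_p(1),\qquad\|v\|_\infty+\|w\|_\infty=o_p(1),\qquad\|v\|_\infty\|w\|_\infty=o_p(N^{-1/2}).$$

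Let $\Xi_1$ and $\Xi_2$ be the strong and weak parts of the common component. Put $\bar{\mathcal E}=\operatorname{cl}(\mathcal E)$ and

$$\Delta=\Xi_2-\sum_{k\text{ strong}}\big(N_1^{-1}u_ku_k'\bar{\mathcal E}+T^{-1}\bar{\mathcal E}f_kf_k'\big).$$

**Lemma III.1** *$\|R-\bar{\mathcal E}-\Delta\|_F=o_p(\sqrt N)$, and $\Delta/\sqrt N$ is flat.*

**Proof:** By Lemma I.1, $\|\bar{\mathcal E}\|=O_p(\sqrt N)$. Given $\mathcal E$, the vectors $u_k$, $f_k$, $\bar{\mathcal E}'u_k/\sqrt N$ and $\bar{\mathcal E}f_k/\sqrt N$ are Gaussian with covariances of norm $O_p(1)$. This proves flatness.

The number of errors exceeding $\tau/2$ in absolute value is $O_p(N^2\tau^{-2-\delta})=O_p(N^{1-\delta/3})$. Also, $\|\Xi_1+\Xi_2\|_\infty=O_p(\ln N)$. Hence $B=\bar X-\Xi_1$ satisfies $\|B-\Xi_2-\bar{\mathcal E}\|_F=o_p(\sqrt N)$ and $\|B\|=O_p(\sqrt N)$. This settles the case $j=0$.

For $j\ge1$, let $\hat U\hat\Sigma\hat V'$ be the approximation in Step 1. Let $M_U$ and $M_F$ be the projections that annihilate the strong loadings and the strong factors. Since $s_j(\Xi_1)/\sqrt N\to\infty$ in probability, $\|\hat\Sigma^{-1}\|=o_p(N^{-1/2})$. Therefore $M_U\hat U=M_UB\hat V\hat\Sigma^{-1}=o_p(1)$, and likewise $M_F\hat V=o_p(1)$. It follows that $M_U$ and $M_F$ are within $o_p(1)$ of $I-\hat U\hat U'$ and $I-\hat V\hat V'$. As $\|R\|\le\|B\|$,

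$$R=M_URM_F+o_p(\sqrt N)=M_U\big(B-B\hat V\hat\Sigma^{-1}\hat U'B\big)M_F+o_p(\sqrt N)=M_UBM_F+o_p(\sqrt N)$$

in spectral norm. The difference $R-M_UBM_F$ has rank at most $4j$, so it is also $o_p(\sqrt N)$ in Frobenius norm.

By independence, $(I-M_U)\Xi_2$, $\Xi_2(I-M_F)$ and $(I-M_U)\bar{\mathcal E}(I-M_F)$ have Frobenius norms $O_p(1)$. Since $u_k'u_l/N_1$ and $f_k'f_l/T$ converge in probability to $1\{k=l\}$, the result follows. ∎

We now introduce an accuracy $\zeta>0$. Write $U_{N,\zeta}=\bar o_p(a_N)$ if $\lim_{\zeta\to0}\limsup_NP(\|U_{N,\zeta}\|>ca_N)=0$ for every $c>0$. The symbol $o_p$ refers to fixed $\zeta$.

**Lemma III.2** *For each $\zeta$ there are $\mathcal L$ and $m\ge1/\zeta$, not depending on $N$, such that*

$$\hat Z=z\mathbf 1'+Z+\mathcal I(\Delta)+\bar o_p(\sqrt N)$$

*on the index set of Step 2, for some random vector $z$.*

**Proof:** *Choice of $\mathcal L$.* The score $Z_{it}$ is a function $z_i$ of $(e_{i+a,t+h})_{a,\,|h|\le p}$, with derivatives bounded by $C\varrho^{|a|}$. Since $EZ_{it}=0$, we also have $|z_i(0)|\le C$. Set the arguments with $|a|>m_0$ to zero, and replace each other argument $y$ by $n\tanh(y/n)$. By Assumption 1(i), this changes $Z_{it}$ by at most $\zeta/2$ in $L^2$, uniformly in $i$ and $N$, once $m_0$ and $n$ are large.

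On the resulting cube of side $2n$, the functions $z_i$ are uniformly bounded and Lipschitz. By the Arzelà–Ascoli theorem, finitely many of them form a $\zeta/4$-net for all $i$ and $N$. Approximate these in $C^1$ by rational polynomials. This gives a finite set $\mathcal L$ with two properties:

- for every $i$ and $N$, some $\varphi\in\mathcal L$ has $\|\varphi(\mathcal E_{[it]})-Z_{it}\|_{L^2}\le\zeta$;
- every $\varphi\in\mathcal L$ has $|\partial_{a,h}\varphi|\le C\varrho^{|a|}1\{|h|\le p\}$, with $C$ independent of $\zeta$.

Choose $m\ge\max\{m_0,p,j,1/\zeta,\zeta^{-2}\ln|\mathcal L|\}$.

*Population weights.* By Lemma I.2(ii),

$$S_i(\varphi):=E(\varphi^2-2\partial_{0,0}\varphi)(\mathcal E_{[it]})=E\{\varphi(\mathcal E_{[it]})-Z_{it}\}^2-EZ_{it}^2 .$$

Let $w_{i\varphi}\propto e^{-mS_i(\varphi)}$ sum to one, and put $\varphi_i=\sum_\varphi w_{i\varphi}\varphi$. These weights minimize $\sum_\varphi w_\varphi\{S_i(\varphi)+m^{-1}\ln w_\varphi\}$. Hence $\sum_\varphi w_{i\varphi}S_i(\varphi)\le\min_\varphi S_i(\varphi)+m^{-1}\ln|\mathcal L|$. By convexity,

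$$E\{\varphi_i(\mathcal E_{[it]})-Z_{it}\}^2\le2\zeta^2.\tag{III.1}$$

*Linearization.* Write $\chi(R)$ for the matrix $[\chi(R_{[it]})]$. The matrices $\bar{\mathcal E}$ and $\mathcal E$ differ in $o_p(N)$ entries. So Lemma III.1 gives, for every bounded Lipschitz $\chi$,

$$\|\chi(R)-\chi(\mathcal E+\Delta)\|_F=o_p(\sqrt N).\tag{III.2}$$

Take $\chi=\varphi^2-2\partial_{0,0}\varphi$. Together with $\|\Delta\|_\infty=o_p(1)$ and Lemma I.1(ii), this gives $\max_i|\hat S_i(\varphi)-S_i(\varphi)|=o_p(1)$. Hence $\max_i|\hat w_{i\varphi}-w_{i\varphi}|=o_p(1)$.

Next expand $\varphi(\mathcal E+\Delta)$ to first order. The remainder has Frobenius norm $O(\|\Delta\|_\infty\|\Delta\|_F)=o_p(\sqrt N)$. In the linear term, each $\partial_{a,h}\varphi(\mathcal E)$ can be replaced by its mean at a cost of $o_p(\sqrt N)$. This follows from Lemma I.1, flatness, and the bound $\|U\circ vw'\|\le\|U\|\|v\|_\infty\|w\|_\infty$ for entrywise products.

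Apart from row constants, all the resulting matrices have norm $O_p(\sqrt N)$, so $\hat w$ can be replaced by $w$. Using (III.2) and Lemma I.2(ii), we find that $\hat Z-Z-\mathcal I(\Delta)$ equals, up to row constants and $o_p(\sqrt N)$, the matrix with entries

$$U_{it}+\sum_{l,s}E(U_{it}Z_{ls})\Delta_{ls},\qquad U_{it}=\varphi_i(\mathcal E_{[it]})-E\varphi_i(\mathcal E_{[it]})-Z_{it}.$$

The array $U$ is local with constants independent of $\zeta$. By (III.1) and Lemma I.1, $U=\bar o_p(\sqrt N)$. Also, $|E(U_{it}Z_{ls})|\le C\min(\zeta,\varrho^{|l-i|+|s-t|})$. By Schur's test, the second term has Frobenius norm at most $C\sqrt\zeta\|\Delta\|_F$. ∎

**Choice of the filter.** Fix a weak factor $k$, and put $\Lambda(w)=\lambda_{\max}(\mathsf G[w]\mathsf J_\infty)$. Since $\vartheta_k\Lambda(g_k^2)^{1/2}>1$, there is $s>0$ with $s^2\Lambda(g_k^2)<1<s\vartheta_k\Lambda(g_k^2)$. Approximating $\sqrt{sg_k}$ uniformly gives a finite rational filter $b(\omega)=\sum_ab_ae^{\mathrm ia\omega}$ such that

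$$\Lambda(|b|^4)<1<\vartheta_k\,\Lambda(|b|^2g_k).\tag{III.3}$$

This filter does not depend on $\zeta$, and we pad it with zeros. On the index set of Step 3, define

$$W_{it}=T^{-1/2}\sum_ab_aZ_{i,t-a},\qquad(K_hf)_t=\sum_ab_af_{t-h-a},\qquad P_k=\sqrt{\theta_k/T}\sum_{|h|\le p}(J_hu_k)(K_hf_k)',$$

and $H_0=\breve W-I-\big(E(WW')\oplus E(W'W)\big)$. Here $J_h$ is restricted to the rows and columns in use, which changes $\mathsf J$ by $o(N)$.

The next proof uses the following consequence of Bandeira *et al.* (2024, Theorem 2.2) and Brailovskaya and van Handel (2024, Theorem 2.7 of the arXiv version).

*Let $U=A_0+\sum_\alpha U_\alpha$ be a symmetric $n\times n$ matrix, with $A_0$ nonrandom and the $U_\alpha$ independent, symmetric and centred. Suppose that $\|E(U-A_0)^2\|\le C$. Suppose also that $E\max_\alpha\|U_\alpha\|^2$ and the norm of the covariance matrix of the entries are at most $n^{-c}$. Choose symmetric matrices $A_i$ such that $\sum_i\xi_iA_i$, with $\xi_i$ i.i.d. standard normal, has the same covariance as $U$. Put $U_{\rm free}=A_0\otimes1+\sum_iA_i\otimes\mathsf s_i$, where the $\mathsf s_i$ are free standard semicircular elements. Then $\lambda_{\max}(U)-\lambda_{\max}(U_{\rm free})\to0$ in probability, uniformly in $A_0$.*

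**Lemma III.3** *There is $\eta>0$, not depending on $m$, such that w.h.p.*

$$\lambda_{\max}(H_0)\le\eta\qquad\text{and}\qquad\lambda_{\max}(H_0+\breve P_k)\ge3\eta .$$

**Proof:** *Two norms.* The Gram matrices of $\{J_hu_k\}$ and $\{K_hf_k\}$ are $\mathsf J+o_p(N)$ and $T\mathsf G[|b|^2g_k]+o_p(N)$. Thus $\|P_k\|^2$ converges in probability to $\vartheta_k\Lambda(|b|^2g_k)>1$.

Let $\Phi(B)=E(WBW')$, and let $c_n$ be the Fourier coefficients of $|b|^2$. Since $E(W_tW_s')=T^{-1}\sum_hc_{t-s-h}J_h$,

$$\Phi(B)=T^{-1}\sum_h\langle C_h,B\rangle J_h,\qquad C_h=[c_{t-s-h}]_{t,s}.$$

The Gram matrix of $\{C_h\}$ is $T\mathsf G[|b|^4]+o(N)$. So the norm of $\Phi$, with respect to Frobenius norms, converges to $\Lambda(|b|^4)^{1/2}<1$.

*Independent blocks.* Let $n_0=\lfloor N^{1/10}\rfloor$. Obtain $W_*$ from $W^\circ$ by setting to zero every entry for which $i+t$ or $i-t$ lies in $\{0,\dots,4\ell\}$ modulo $n_0$. This removes a fraction $O(\ell/n_0)$ of each row and column. Lemma I.1 gives $E\|W\|^2\le C$ and $E\|W-W_*\|^2\to0$. Therefore $W$ may be replaced by $W_*$ in both $H_0$ and $\Phi$, with errors that vanish in the limit.

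The remaining entries form independent blocks of at most $n_0^2$ entries each. The entries of $\sqrt TW_*$ are uniformly sub-Gaussian, so the largest squared block norm has mean $O(n_0^2\ln N/N)$. By (c), the covariance matrix of $W_*$ has norm $O(1/N)$. The quoted result thus applies, conditionally on $P_k$.

Put $\mathcal S(B)=E(\breve W_*B\breve W_*)$. On block diagonal matrices, $\mathcal S$ acts by the version of $\Phi$ for $W_*$ and by its adjoint. Hence $\|\mathcal S^n(I)\|_F\le C(1-c)^n\sqrt N$. For a unit vector $v$, the covariance bound gives $\|\mathcal S(vv')\|\le C/N$. For symmetric $B$, it follows that

$$|v'\mathcal S(B)v|=|\operatorname{tr}\{B\mathcal S(vv')\}|\le C\|B\|_F/\sqrt N .$$

Since $\mathcal S$ preserves the semidefinite order, we obtain

$$\sum_{n\ge0}\|\mathcal S^n(I)\|\le C,\qquad\sum_{n\ge1}\|\mathcal S^n(\breve P_k)\|\le C\|\mathcal S(\breve P_k)\|=o_p(1).\tag{III.4}$$

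*The free model.* As in Lehner (1999), write $\mathsf s_i=l_i+l_i^*$, where the $l_i$ are creation operators on the full Fock space with vacuum $\Omega$. Then $l_i^*l_{i'}=1\{i=i'\}$. The operator $L=\sum_iA_i\otimes l_i$ satisfies $L^*(B\otimes1)L=\mathcal S(B)\otimes1$. The free model of $H_0$ is therefore

$$L+L^*-1-L^*L=-(1-L)^*(1-L)\le0 .$$

This shows that $\lambda_{\max}(H_0)\le o_p(1)$.

Let $v$ be a unit eigenvector of $\breve P_k$ with eigenvalue $\|P_k\|$, and put $y=\sum_{n\ge0}L^n(v\otimes\Omega)$. The terms lie in different levels of the Fock space. By (III.4), $\|y\|^2=\sum_nv'\mathcal S^n(I)v\le C$. Since $(1-L)y=v\otimes\Omega$,

$$\big\langle y,\{\breve P_k\otimes1-(1-L)^*(1-L)\}y\big\rangle=\sum_{n\ge0}v'\mathcal S^n(\breve P_k)v-1=\|P_k\|-1+o_p(1).$$

The right side has a positive limit. Neither that limit nor $C$ depends on $m$, which proves the lemma. ∎

**Lemma III.4** *Along the subsequence, there is $c>0$ such that $s_{r^o}(F'V)\ge c\sqrt T$ w.h.p.*

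**Proof:** Fix a weak factor $k$. For small $\zeta$, use the specification given by Lemma III.2 and (III.3). Demeaning removes $z\mathbf 1'$, changes $P_k$ by $o_p(1)$, and changes $W$ by a matrix of rank one that is flat by Lemma I.1(ii). Hence

$$Y=W+P_k+P_{-k}+\bar o_p(1),$$

where $P_k$ and $P_{-k}$ are flat. Their ranks, and the $O_p(1)$ bounds on the three norms, do not depend on $\zeta$. By the form of $\Delta$, the pair $(W,P_{-k})$ is independent of $(u_k,f_k)$.

*The diagonal blocks of $H$.* The weights in $\mathcal B_m$ form a positive semidefinite matrix with unit diagonal and norm at most $m$. Thus $\|\mathcal B_m(B)\|\le\|B\|$ and $\|\mathcal B_m(vw')\|\le m\|v\|_\infty\|w\|_\infty$. By flatness, $\mathcal B_m(YY')=\mathcal B_m(WW')+\bar o_p(1)$.

By Lemma I.1(ii), applied to products of scores, $\mathcal B_m(WW')$ is within $o_p(1)$ of its mean. That mean is within $C/m$ of $E(WW')$, whose entries decay geometrically. The same argument applies to $Y'Y$. Consequently,

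$$H=H_0+\breve P_k+\breve P_{-k}+\bar o_p(1).\tag{III.5}$$

*An approximate eigenvector.* Let $x=(x_1',x_2')'$ be a leading unit eigenvector of $H_0+\breve P_k$, with eigenvalue $\mu$. By Lemma III.3, w.h.p. $\mu\ge3\eta$ and $x=(\mu-H_0)^{-1}\breve P_kx$. We claim that

$$w'x=o_p(1)\quad\text{whenever }\|w\|=O_p(1)\text{ and }(w,H_0)\text{ is independent of }(u_k,f_k).\tag{III.6}$$

Indeed, $\breve P_kx$ is a combination, with $O_p(1)$ coefficients, of $2(2p+1)$ Gaussian vectors $\xi$. These are linear in $(u_k,f_k)$ and have covariances of norm $O(1/N)$. For each fixed $t\ge3\eta$, conditioning on $(w,H_0)$ gives $w'(t-H_0)^{-1}\xi=o_p(1)$. The resolvent is Lipschitz in $t\ge3\eta$ and vanishes as $t\to\infty$, so this convergence is uniform in $t$. This proves (III.6).

Applying (III.6) to the eigenvectors of $\breve P_{-k}$ with nonzero eigenvalues gives $\breve P_{-k}x=o_p(1)$. By (III.5), $(H-\mu)x=\bar o_p(1)$. Also by (III.5), all but a bounded number of eigenvalues of $H$ are at most $\eta+\bar o_p(1)$. For small $\zeta$, $m$ exceeds that number. Hence $x$ is within $\bar o_p(1)$ of the span of the eigenvectors computed in Step 4.

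*One direction for each factor.* W.h.p., $2x_1'P_kx_2=\mu-x'H_0x\ge2\eta$ and $\sqrt{\theta_k}\|J_hu_k\|\le C$. So $|x_2'K_hf_k|\ge c\sqrt T$ for some $|h|\le p$. Put $y_k=\pm K_h'x_2$, with the appropriate sign. Then, w.h.p. and with constants independent of $\zeta$,

$$\|y_k\|\le C,\qquad y_k'f_k\ge c\sqrt T,\qquad y_k'f_l=o_p(\sqrt T)\quad(l\ne k).\tag{III.7}$$

The last relation is (III.6). Since $K_h'$ is a combination of shifts by at most $2m$ periods, $y_k$ is within $\bar o_p(1)$ of the span of $V$.

For a strong factor, take $y_k=f_k/\sqrt T$. It satisfies (III.7), and it is within $o_p(1)$ of the span of $V$ by the proof of Lemma III.1.

Thus $T^{-1/2}F'VV'[y_1,\dots,y_{r^o}]$ is a diagonal matrix with entries at least $c$, plus $\bar o_p(1)$. For a suitable $c'>0$, it follows that $\limsup_NP\{s_{r^o}(F'V)<c'\sqrt T\}$ tends to zero as $\zeta\to0$. Since $V$ does not depend on $\zeta$, this upper limit is zero. ∎

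# 10 Appendix IV: Proof of Theorem 2

**Part (i).** We first replace $\mathcal E$ by $\mathcal E^\circ$ in the data. Clipping and rounding define a step function with $O(N\tau)$ jumps. Since $x_{it}$ has a bounded density, w.h.p. no observation lies within $N^{-10}$ of a jump. By (d), the replacement leaves $\bar X$, and hence $V$, unchanged w.h.p. It changes $M$ by $o_p(1/N)$.

Now condition on the loadings, the factors, the coins and the first $N_1$ rows of $\mathcal E^\circ$. This fixes $V$. Let $\mathcal E_2^\circ$ consist of the last $N_2$ rows, and put $G_a=\mathcal E_2^\circ D_aV$. Because of the gaps, $G_1$ and $G_2$ are conditionally independent and centred. By (c), each of their columns has a covariance matrix of bounded norm.

Let $U_2$ be the $N_2\times r^o$ matrix of the $u_{ik}$ for the held-out units, and let $O$ be an orthonormal basis of its columns. With $B_a=X_2D_aV$,

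$$M=N_2^{-1}(O'B_1)'(O'B_2)+N_2^{-1}G_1'(I-OO')G_2 .\tag{IV.1}$$

The first term has rank at most $r^o$. Each entry of the second has conditional second moment at most $C/N_2$. Hence

$$s_{r^o+1}(M)=O_p(N^{-1/4}\ln N).$$

Apart from ties, $\hat r$ is the number of $j$ with $s_j^2(M)>c_0/\ln N$. This proves (i).

**Part (ii).** By Theorem 1, we may delete the factors with $\limsup\kappa_k<1$. So assume that $r^*=r^o$. The case $r^o=0$ is covered by (i). Otherwise, it suffices to argue along the subsequences of Appendix III, since every subsequence contains one of them.

The number of discarded dates is $O(\ell\sqrt T)$, so they contribute $o_p(\sqrt T)$ to $F'V$. Let $F_{(n)}$ and $V_{(n)}$ consist of the retained rows of block $n$. Given the data, the sum of the variances of the entries of $F'D_aV$ over the coins is at most

$$\sum_n\|F_{(n)}'V_{(n)}\|_F^2\le d\max_n\|F_{(n)}\|^2=O_p(\sqrt T\ln^2N).$$

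Therefore $F'D_aV=\frac12F'V+o_p(\sqrt T)$. With $\Theta=\operatorname{diag}(\theta_k)$,

$$N_2^{-1/2}O'B_a=(N_2^{-1/2}O'U_2)\,\Theta^{1/2}F'D_aV+O_p\big(\sqrt{\ln N/N_2}\big).$$

The singular values of $N_2^{-1/2}O'U_2$ converge to one in probability. By Lemma I.2(iii), $T\theta_k\ge c$ for all $k$. Lemma III.4 then gives $s_{r^o}(N_2^{-1/2}O'B_a)\ge c$ w.h.p., for $a=1,2$.

Both matrices have $r^o$ rows, so (IV.1) yields $s_{r^o}(M)\ge c^2-o_p(1)$. Thus $\hat r\ge r^o$ w.h.p., and (i) completes the proof. ∎

## References

Ahn, S.C. and A.R. Horenstein, 2013. Eigenvalue ratio test for the number of factors, Econometrica 81, 1203–1227.

Bai, J. and S. Ng, 2002. Determining the number of factors in approximate factor models, Econometrica 70, 191–221.

Baik, J., G. Ben Arous and S. Péché, 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Annals of Probability 33, 1643–1697.

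Bandeira, A.S., G. Cipolloni, D. Schröder and R. van Handel, 2024. Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

Bandeira, A.S. and R. van Handel, 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Annals of Probability 44, 2479–2506.

Bao, Z., K.M. Cheong, Y. Li and J. Qiu, 2026. Spike estimation from heteroscedastic noise via random splitting, arXiv:2609.11169.

Brailovskaya, T. and R. van Handel, 2024. Universality and sharp matrix concentration inequalities, Geometric and Functional Analysis 34, 1734–1838; arXiv:2201.05142.

Chen, F., S. Roch, K. Rohe and S. Yu, 2021. Estimating graph dimension with cross-validated eigenvalues, arXiv:2108.03336.

Choi, I. and H. Jeong, 2012. Model selection for factor analysis: Some new criteria and performance comparisons, manuscript, Sogang University.

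Cox, D.D., 1985. A penalty method for nonparametric estimation of the logarithmic derivative of a density function, Annals of the Institute of Statistical Mathematics 37, 271–288.

De, D. and D. Kunisky, 2025. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise, arXiv:2510.08541.

Demko, S., W.F. Moss and P.W. Smith, 1984. Decay rates for inverses of band matrices, Mathematics of Computation 43, 491–499.

El Alaoui, A. and M.I. Jordan, 2018. Detection limits in the high-dimensional spiked rectangular model, arXiv:1802.07309.

Hyvärinen, A., 2005. Estimation of non-normalized statistical models by score matching, Journal of Machine Learning Research 6, 695–709.

Jung, J.H., H.W. Chung and J.O. Lee, 2023. Detection problems in the spiked matrix models, arXiv:2301.05331.

Landa, B., F. Strino, F. Parisi, R. Li and Y. Kluger, 2026. Blind noise equalization for large data matrices under general variance profiles, arXiv:2611.08784.

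Lehner, F., 1999. Computing norms of free operators with matrix coefficients, American Journal of Mathematics 121, 453–486.

Mergny, P., J. Ko and F. Krzakala, 2024. Spectral phase transition and optimal PCA in block-structured spiked models, International Conference on Machine Learning.

Montanari, A., F. Ruan and J. Yan, 2018. Adapting to unknown noise distribution in matrix denoising, arXiv:1810.02954.

Onatski, A., 2010. Determining the number of factors from empirical distribution of eigenvalues, Review of Economics and Statistics 92, 1004–1016.

Onatski, A., M.J. Moreira and M. Hallin, 2013. Asymptotic power of sphericity tests for high-dimensional data, Annals of Statistics 41, 1204–1231.

Owen, A.B. and P.O. Perry, 2009. Bi-cross-validation of the SVD and the nonnegative matrix factorization, Annals of Applied Statistics 3, 564–594.

Pak, A., J. Ko and F. Krzakala, 2023. Optimal algorithms for the inhomogeneous spiked Wigner model, Advances in Neural Information Processing Systems 36.

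Perry, A., A.S. Wein, A.S. Bandeira and A. Moitra, 2018. Optimality and sub-optimality of PCA I: Spiked random matrix models, Annals of Statistics 46, 2416–2451.

Saade, A., F. Krzakala and L. Zdeborová, 2014. Spectral clustering of graphs with the Bethe Hessian, Advances in Neural Information Processing Systems 27.

Zhang, Y. and M. Mondelli, 2024. Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods, Advances in Neural Information Processing Systems 37.
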